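# State evolution and instability of high-dimensional SGD under marginal conditions on the data

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability of stochastic gradient descent (SGD) is decided at learning rates $\gamma$ comparable to the inverse squared norm of a covariate. At this scale, exact descriptions of nonlinear high-dimensional SGD have relied on Gaussian or product structure in the data. We replace that structure by moment bounds on one-dimensional marginals. For smooth, possibly nonconvex losses of bounded curvature that depend on a fixed number of linear predictions, we prove that the mean and covariance of the iterates follow a closed deterministic recursion for $O(1/\gamma)$ steps, with a dimension-free error $O(\sqrt\gamma)$. The recursion determines the risk and the maximal expansion parameters on this time scale.

We then study the regime in which SGD neither converges nor explodes. Here we consider regression with an even, strongly convex, non-quadratic loss, covariates that also have bounded marginal densities, large dimension $d$, and $\gamma\asymp1/d$. Almost every run that spends nearly all its time at a bounded distance from the truth, above a level set by the noise, has a number of positive Lyapunov exponents proportional to $d$. If the noise is small, centered and homoscedastic, and the loss is asymptotically quadratic with less curvature at infinity than at zero, this happens on an explicit interval of learning rates that ends at the explosion threshold.

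## 1 Introduction

SGD with a constant learning rate $\gamma$ is well understood as long as two runs fed with the same data contract toward each other [11, 20]. Goldreich, Bonnerjee, Lei, Li and Wu [8] measure this contraction by a *maximal expansion parameter* and estimate it at a fixed lag, without a parametric model for the data. They describe the *edge of stability* as a regime between convergence and explosion. Their results leave open how SGD moves at such learning rates, and what the intermediate regime consists of.

The difficulty is one of scale. For covariates $x\in\mathbb R^d$, stability is lost when $\gamma|x|^2$ is of order one. The sampling noise then moves each prediction $x^\top\theta$ by an amount of order one, so neither gradient flow nor linearization at the minimizer applies. Existing limit theorems at this scale [2, 3, 7, 17] use the fact that $x^\top\theta$ is Gaussian, or nearly so, over the draw of $x$. This requires special data, and it can fail even for independent coordinates [7].

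We use a different source of normality. For a *fixed* input $x$, the prediction $x^\top\theta_k$ is nearly Gaussian over the draw of the *training data*, under moment conditions alone. Its mean and variance depend on $x$, but this is enough to close the equations.

### 1.1 Main Contributions

**State evolution without a data model.** We show that a recursion for a mean $m_k$ and a covariance $S_k$ describes SGD. The coordinates of the covariates may be dependent, the labels may be misspecified, the loss may be nonconvex, and the initial point may have any direction.

**Theorem 1.1** (Theorem 3.1, informal). *Suppose that the loss is a smooth function, with bounded curvature, of a fixed number of linear predictions. Suppose that $\gamma|x|^2$ and the one-dimensional marginals of $x$ have bounded moments. Then, from a bounded initial point and for $O(1/\gamma)$ steps, the prediction at a typical input has law $\mathcal N(x^\top m_k,x^\top S_kx)$, up to an error $O(\sqrt\gamma)$ on smooth test functions.*

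**Consequences for the stability region.** The recursion gives the maximal expansion parameters of [8] at all lags of order $1/\gamma$ (Corollary 3.2). If SGD contracts globally at such a lag, in a sufficiently high moment, its stationary mean and covariance solve the fixed-point equations up to $O(\sqrt\gamma)$ (Theorem 3.3).

**The regime between convergence and explosion.** For general data the recursion has no low-dimensional reduction. We nevertheless extract from it a statement about infinite time in a fixed dimension.

**Theorem 1.2** (Theorem 4.2, informal). *Consider regression with a smooth, even, strongly convex, non-quadratic loss. Let the marginals of $x$ have bounded moments and densities, let $\gamma\asymp1/d$, and let $d$ be large. Almost every run that spends nearly all its time at a bounded distance from the truth, above a level set by the noise, has at least $cd$ Lyapunov exponents of size at least $c\gamma$.*

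Theorem 4.4 gives an explicit interval of learning rates on which this occurs.

**Notation.** We write $|\cdot|$ for the Euclidean norm and for the operator norm of a matrix or multilinear form. The Frobenius and trace norms are $|\cdot|_F$ and $|\cdot|_*$, and $\mathrm{sv}_i$ is the $i$-th largest singular value. We set $\|W\|_p=(\mathbb E|W|^p)^{1/p}$. The first $k$ samples generate $\mathcal F_k$, and $\mathbb E_\xi$ averages over one fresh sample.

## 2 State evolution: preliminaries

Fix an integer $s\ge1$. Let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\xi=(X,y)$, where $X\in\mathbb R^{d\times s}$ and $y$ lies in any measurable space. The loss is $g(\theta,\xi)=\phi(X^\top\theta,y)$, and $\psi=\nabla_z\phi(z,y)$. Given $\gamma\in(0,1]$ and a deterministic $\theta_0$, SGD is

$$\theta_k=F_{\xi_k}(\theta_{k-1}),\qquad F_\xi(\theta)=\theta-\gamma X\psi(X^\top\theta,y).\tag{1}$$

**Assumption 2.1** (Marginal moments). For every $p\ge1$,
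$$\sup_{|u|=1}\|X^\top u\|_p\le K_p\qquad\text{and}\qquad\sqrt\gamma\,\|X\|_p\le K_p.$$

When $\gamma=O(1/d)$, the second bound follows from the first. We assume no independence, centering, isotropy, or concentration of $|X|$.

**Assumption 2.2** (Smoothness). The function $\psi(\cdot,y)$ is smooth, and for all $j,p\ge1$,
$$\|\psi(0,y)\|_p\le K_p\qquad\text{and}\qquad\big\|\sup_z|\nabla_z^j\psi(z,y)|\big\|_p\le K_{j,p}.$$

This covers least squares, smooth robust regression and logistic regression. With $X=I_s\otimes x$, it also covers multiclass logistic regression and the training of the first layer of a fixed-width tanh network.

We call $\varphi(z,y)$ *regular* if, for some $a$ and every $j\ge0$, $|\nabla_z^j\varphi(z,y)|\le\Xi_j(y)(1+|z|)^a$, where all moments of $\Xi_j(y)$ are bounded by given constants.

**Definition 2.3** (State evolution). For $m\in\mathbb R^d$ and $S\succeq0$, let $\vartheta\sim\mathcal N(m,S)$ be independent of $\xi$. With $\psi$ and $\nabla\psi$ evaluated at $(X^\top\vartheta,y)$, put

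$$b(m,S)=\mathbb E[X\psi],\quad H(m,S)=\mathbb E[X\,\nabla\psi\,X^\top],\quad \Omega(m,S)=\mathbb E[X\psi\psi^\top X^\top].\tag{2}$$

The *state evolution* is the sequence $(m_{k+1},S_{k+1})=\mathcal M(m_k,S_k)$ started at $(\theta_0,0)$, where

$$\mathcal M(m,S)=\big(m-\gamma b,\ (I-\gamma H)S(I-\gamma H)^\top+\gamma^2\Omega\big).\tag{3}$$

Given $\xi$, the vector $X^\top\vartheta$ has law $\mathcal N(X^\top m,X^\top SX)$. Thus (2) needs only an $s$-dimensional Gaussian integral for each data point. In general $X^\top SX$ is of order one and varies with $X$.

**Definition 2.4** (Maximal expansion parameter [8]). Let $J_k=\partial\theta_k/\partial\theta_0$. For a convex set $\mathcal D$, put

$$L_p^\ell(\gamma)=\sup_{\theta_0\in\mathcal D}\ \sup_{|u|=1}\mathbb E|J_\ell u|^p.\tag{4}$$

## 3 Theoretical results on the state evolution

In this section, constants depend on $s,T,R,p$ and on the bounds in the hypotheses. They do not depend on $d$, on $\gamma$, or otherwise on the law of the data.

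**Theorem 3.1.** *Let Assumptions 2.1–2.2 hold and let $|\theta_0|\le R$. There are $C,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and $k\le T/\gamma$,*

$$|\mathbb E\theta_k-m_k|+|\operatorname{Cov}(\theta_k)-S_k|_*\le C\sqrt\gamma.\tag{5}$$

*Let $\xi'=(X',y')$ be a test point from any law satisfying Assumption 2.1, and let $\vartheta_k\sim\mathcal N(m_k,S_k)$, with $\theta_k,\vartheta_k,\xi'$ independent. For regular $\varphi$, put $\mathcal E=\varphi(X'^\top\theta_k,y')-\varphi(X'^\top\vartheta_k,y')$. Then*

$$\big\|\mathbb E[\mathcal E\mid\xi']\big\|_p+\big\|\mathbb E[\mathcal E\mid\theta_k]\big\|_p\le C\sqrt\gamma.\tag{6}$$

The first term in (6) identifies the law, over runs, of the prediction at a typical input. The second shows that the test risk of a single run is nearly deterministic and is given by (3). The rate in (6) cannot be improved. Indeed, for $d=s=1$, $X=1$, $\psi=z-y$ and $y\sim\mathcal N(0,1)$, the standard deviation of $\theta_{\lfloor1/\gamma\rfloor}$ is of order $\sqrt\gamma$.

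### 3.1 Maximal expansion parameters

The pair $(\theta_k,J_ku)$ obeys a recursion of the form (1) in $\mathbb R^{2d}$, with covariate $\operatorname{diag}(X,X)$ and update function $(z,w)\mapsto(\psi(z,y),\nabla\psi(z,y)w)$. Run (3) for this pair from the point $(\theta_0,u)$. Let $m_k^u$ and $S_k^{uu}$ be the blocks that correspond to $J_ku$.

**Corollary 3.2.** *Let Assumptions 2.1–2.2 hold, with $\mathcal D\subset\{|\theta|\le R\}$ and $p\ge2$. For $\gamma\le\gamma_0$ and $\ell\le T/\gamma$,*
$$\Big|L_p^\ell(\gamma)^{2/p}-\sup_{\theta_0\in\mathcal D,\,|u|=1}\big(|m_\ell^u|^2+\operatorname{tr}S_\ell^{uu}\big)\Big|\le C\sqrt\gamma.$$

The leading term does not involve $p$. This contrasts with the strong dependence on $p$ in the one-dimensional experiments of [8].

### 3.2 The stationary law inside the stability region

**Theorem 3.3.** *There is an absolute constant $p_0$ with the following property. Let Assumptions 2.1–2.2 hold, and suppose that $L_{p_0}^\ell(\gamma)\le1/2$, with $\mathcal D=\mathbb R^d$, for some $\ell\le T/\gamma$. Then SGD has a unique stationary law, and its mean $m$ and covariance $S$ satisfy*
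$$|b(m,S)|+\big|H(m,S)S+SH(m,S)-\gamma\,\Omega(m,S)\big|_*\le C\sqrt\gamma.$$

The stationary mean is therefore an approximate critical point of a smoothed risk, in which the loss at $(X,y)$ is convolved with $\mathcal N(0,X^\top SX)$. Unlike the fixed-dimension bias expansion of [6], this description applies when $\gamma|X|^2$ is of order one.

## 4 Edge of stability: between convergence and explosion

We now take $s=1$ and consider regression, with $y=x^\top\theta^*+\varepsilon$ and loss $\phi(x^\top\theta-y)$. Write $\psi=\phi'$.

**Assumption 4.1.**

1. For every unit $u$, the variable $x^\top u$ has a density bounded by $K$, and $\|x^\top u\|_p\le K_p$ for all $p$.
2. For some $\sigma\ge0$ and all $p$, $\|\varepsilon\|_p\le K_p\sigma$. The noise may depend on $x$.
3. The function $\psi$ is smooth, odd and not linear. It satisfies $0<\mu\le\psi'\le L$, and its higher derivatives are bounded.
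4. The learning rate satisfies $0<\underline\eta\le\gamma d\le\overline\eta$.

Condition 1 holds for all isotropic log-concave laws and is preserved by mixing. It also holds for any law with bounded marginal moments once independent $\mathcal N(0,t I)$ noise is added, for fixed $t>0$. Constants in this section may depend on $\psi,K,(K_p),\underline\eta,\overline\eta$.

The $i$-th Lyapunov exponent of a run, and the fraction of time it spends outside an annulus, are

$$\chi_i=\liminf_{n\to\infty}\frac{\log\mathrm{sv}_i(J_n)}n,\qquad \mathrm{out}(r,R)=\limsup_{n\to\infty}\frac{\#\{k<n:|\theta_k-\theta^*|\notin[r,R]\}}n.\tag{7}$$

**Theorem 4.2.** *Let Assumption 4.1 hold. There is a positive nondecreasing function $\sigma_0(r)$, tending to infinity with $r$, with the following property. For all $0<r<R$ there are $\epsilon,c,d_0>0$ such that, if $d\ge d_0$ and $\sigma\le\sigma_0(r)$, then for every $\theta_0$,*
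$$\chi_{\lceil cd\rceil}\ge c\gamma\quad\text{almost surely on the event }\{\mathrm{out}(r,R)\le\epsilon\}.$$

No stationarity or mixing is assumed, and the state evolution need not have an equilibrium. Since $\sigma_0(r)\to\infty$, the theorem applies at every noise level once $r$ is large enough.

*Remark 4.3* (Comparison with gradient descent). Let $\sigma=0$ and $\theta^*=0$, so that $G(\theta)=\mathbb E\phi(x^\top\theta)$ is even and strongly convex. Put $W=|\theta|^2-\gamma G$. Full-batch gradient descent satisfies $-\theta_{k+1}=\theta_k-\nabla W(\theta_k)$, which gives $W(\theta_{k+1})\le W(\theta_k)-c\gamma|\theta_k+\theta_{k+1}|^2$, as in [12]. Its bounded orbits thus approach the set of points of period at most two, at every learning rate. Theorem 4.2 describes a different behavior, caused by sampling.

We next identify learning rates at which the event in Theorem 4.2 occurs. The mean-square stability threshold of least squares with the same covariates [5, 14] is

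$$\gamma_*=\min_{B=B^\top\ne0}\frac{2\,\mathbb E|Bx|^2}{\mathbb E(x^\top Bx)^2}.\tag{8}$$

**Theorem 4.4.** *Let Assumption 4.1 hold, with $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^2\mid x]=\sigma^2$. Suppose that $\beta_\infty=\lim_{z\to\infty}\psi(z)/z$ exists and is smaller than $\beta_0=\psi'(0)$. Then $\gamma_*\asymp1/d$. For each $\alpha\in(0,1)$ there are positive constants $r<R$ and $\sigma_1,c,C,d_0$ such that the following hold for $d\ge d_0$, $\sigma\le\sigma_1$ and $\theta_0\ne\theta^*$.*

1. *If $\gamma\le(1-\alpha)\gamma_*/\beta_0$, $\sigma=0$ and $|\theta_0-\theta^*|\le r$, then $\theta_n\to\theta^*$ with probability at least $1-C\gamma$.*
2. *If $(1+\alpha)\gamma_*/\beta_0\le\gamma\le(1-\alpha)\gamma_*/\beta_\infty$, then almost surely $\mathrm{out}(r,R)\le C\gamma$ and $\chi_{\lceil cd\rceil}\ge c\gamma$.*
3. *If $\gamma\ge(1+\alpha)\gamma_*/\beta_\infty$ and $|\theta_0-\theta^*|\ge R$, then $|\theta_n|\to\infty$ with probability at least $1-C\gamma$.*

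For example, take $\psi(z)=\mu z+(1-\mu)\tanh z$ with $0<\mu<1$. Up to the margins $1\pm\alpha$, the second regime is the interval $(\gamma_*,\gamma_*/\mu)$. On it, $L_p^\ell(\gamma)$ grows exponentially in $\ell$ while the chain does not explode. Loss of contraction and explosion can thus be separated by the full condition number $1/\mu$ of the loss.

## 5 Conclusions and Discussion

At the learning rates where stability is decided, SGD makes its own predictions approximately Gaussian. For the losses of §2, this gives a state evolution under moment conditions on the marginals. For the regression problems of §4, it shows that large sustained fluctuations entail exponential instability in a positive fraction of all directions.

The state evolution is proved for a fixed number of predictions, and its constants grow with $T$. Assumption 2.1 excludes very sparse covariates, as well as repeated passes over $O(d)$ samples in general position. Theorem 4.2 uses the evenness and strong convexity of the loss, and does not treat runs that spend a substantial fraction of their time outside the annulus. We do not know whether it has an analogue for nonconvex losses.

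## References

[1] B. Agrawalla, K. Balasubramanian, and P. Ghosal. High-dimensional central limit theorems for linear functionals of online least-squares SGD. arXiv:2302.09727, 2023.

[2] G. Ben Arous, R. Gheissari, and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *Comm. Pure Appl. Math.*, 77, 2024.

[3] E. Collins-Woodfin, C. Paquette, E. Paquette, and I. Seroussi. Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977, 2023.

[4] E. Collins-Woodfin and E. Paquette. High-dimensional limit of one-pass SGD on least squares. arXiv:2304.06847, 2023.

[5] A. Défossez and F. Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. In *AISTATS*, 2015.

[6] A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 48, 2020.

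[7] R. Gheissari and A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634, 2025.

[8] O. Goldreich, S. Bonnerjee, Q. Lei, J. Li, and W. B. Wu. Identifying stability regions of SGD with constant learning rates. Preprint, 2026.

[9] T. G. Kurtz. Limit theorems for sequences of jump Markov processes approximating ordinary differential processes. *J. Appl. Probab.*, 8, 1971.

[10] M. Lambert, S. Chewi, F. Bach, S. Bonnabel, and P. Rigollet. Variational inference via Wasserstein gradient flows. In *NeurIPS*, 2022.

[11] J. Li, Z. Lou, S. Richter, and W. B. Wu. Stochastic gradient descent: A nonlinear time series perspective. arXiv:2610.20894, 2026.

[12] C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. *Phys. Rev. A*, 40, 1989.

[13] L. Molgedey, J. Schuchhardt, and H. G. Schuster. Suppressing chaos in neural networks by noise. *Phys. Rev. Lett.*, 69, 1992.

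[14] R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. In *COLT*, 2024.

[15] R. Mulayoff and S. U. Stich. On the stability of nonlinear dynamics in GD and SGD: Beyond quadratic potentials. arXiv:2602.14789, 2026.

[16] C. M. Newman. The distribution of Lyapunov exponents: Exact results for random matrices. *Comm. Math. Phys.*, 103, 1986.

[17] D. Saad and S. A. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 52, 1995.

[18] C. Schmid and J. M. Murray. Stochastic learning flow: Moment equations for stochastic gradient descent at finite step size. arXiv:2611.00473, 2026.

[19] H. Sompolinsky, A. Crisanti, and H. J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 61, 1988.

[20] W. B. Wu and X. Shao. Limit theorems for iterated random functions. *J. Appl. Probab.*, 41, 2004.

The appendix discusses earlier work in §A and contains all proofs in §B–§C.

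## A Related Literature

Deterministic equations for high-dimensional online SGD go back to work such as [17]. A general framework, conditional on closure of finitely many summary statistics, is given in [2]. Gaussian covariates with general covariance are treated in [3], and least squares with certain non-Gaussian covariates in [4]. A central limit theorem for linear functionals of least-squares SGD appears in [1].

The closest result is [7]. It proves that the Gaussian equations persist for mixtures of product measures with delocalized initial points, and that they can fail for localized ones. It allows polynomially growing derivatives, which Assumption 2.2 does not. Theorem 3.1 needs neither product structure nor delocalization, and its equations retain the actual law of the data. We know of no earlier limit theorem for nonlinear SGD at this scale under marginal moment conditions alone.

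Gaussian moment closure is a familiar approximation, for example in variational inference [10]. For SGD, [18] derives a closure heuristically, assuming that fluctuations are small on the scale of the nonlinearity. Here the fluctuations of the predictions are of order one. Our proof combines the martingale approach to small-noise fluctuations [9] with Lindeberg's replacement argument, using derivative bounds that do not depend on the dimension.

The linear threshold (8) is from [5, 14], and [15] studies nonlinear effects near a minimizer. The idea that self-sustained Gaussian fluctuations force instability comes from the mean-field theory of random neural networks [13, 19]. Computing Lyapunov exponents from volumes is classical [16]. We implement these ideas with a time-dependent matrix metric, because general data provide neither a scalar order parameter nor rotational invariance.

## B Proofs of §3

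Unless stated otherwise, $k\le T/\gamma$ and $|\theta_0|\le R$. Write $\bar m_k=\mathbb E\theta_k$ and $\bar S_k=\operatorname{Cov}(\theta_k)$.

Let $B$ be a deterministic matrix, and let $\zeta$ be a random $s$-vector or $s\times s$ matrix that may depend on $X$. Assumption 2.1 gives

$$\|X^\top BX\|_p\le C|B|_*,\qquad|\mathbb E[X\zeta]|\le C\|\zeta\|_2,\qquad|\mathbb E[X\zeta X^\top]|+\gamma|\mathbb E[X\zeta X^\top]|_*\le C\|\zeta\|_2.\tag{9}$$

The first bound follows from the singular value decomposition of $B$. The others follow by testing against unit vectors and from $|X\zeta X^\top|_*\le s|X|^2|\zeta|$.

### B.1 Gaussian fluctuations of the predictions

**Lemma B.1.** *For every $\theta_0\in\mathbb R^d$, $j\ge1$ and unit vectors $u_1,\dots,u_j$,*
$$\|\theta_k\|_p\le C(1+|\theta_0|),\qquad\|\nabla^j_{\theta_0}\theta_k[u_1,\dots,u_j]\|_p\le C.$$

*Proof.* Let $p\ge2$, let $w$ be deterministic, and put $a=|w|+\|\zeta\|_{2p}$. The variable
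$$|w-\gamma X\zeta|^2-|w|^2=-2\gamma\langle X^\top w,\zeta\rangle+\gamma^2|X\zeta|^2$$
has $L^{p/2}$ norm at most $C\gamma a^2$. Hence

$$\mathbb E|w-\gamma X\zeta|^p\le(|w|^2+C\gamma a^2)^{p/2}\le|w|^p+C\gamma a^p.\tag{10}$$

Apply this conditionally on $\mathcal F_k$, with $w=\theta_k$ and $\zeta=\psi$. Gronwall's inequality gives the first bound.

A $j$-th derivative $w_k$ satisfies $w_{k+1}=w_k-\gamma X\zeta$. Here $\zeta$ is $\nabla\psi\,X^\top w_k$ plus a sum of terms $\nabla^i\psi[X^\top w^{(1)},\dots,X^\top w^{(i)}]$, where $i\ge2$ and the $w^{(l)}$ are derivatives of lower order. The conditional $L^{2p}$ norm of $\zeta$ is at most $C(|w_k|+\sum\prod_l|w^{(l)}|)$. Induction on $j$, for all $p$ at once, gives $\mathbb E|w_{k+1}|^p\le(1+C\gamma)\mathbb E|w_k|^p+C\gamma$. This proves the second bound. ∎

Call $f:\mathbb R^d\to\mathbb R$ *tame* if $|\nabla^jf(\theta)|\le C_j(1+|\theta|)^{C_j}$ for all $j\ge0$, with constants free of $d$ and $\gamma$. Examples are $\langle u,\theta\rangle$ with $|u|\le1$, the function $|\theta|^2$, and $\mathbb E\varphi(X^\top\theta,y)$ for regular $\varphi$. Let $Q$ be the transition operator of SGD, and put
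$$\Delta f(\theta,\xi)=\gamma^{-1}\{f(F_\xi(\theta))-f(\theta)\}.$$

**Lemma B.2.** *Let $f$ be tame.*

*(a) The function $Q^kf$ is tame, uniformly in $k\le T/\gamma$.*

*(b) For $j\ge0$ and unit vectors $u_i$, $\|\nabla^j_\theta\Delta f(\theta,\xi)[u_1,\dots,u_j]\|_p\le C(1+|\theta|)^C$.*

*(c) We have $\|f(\theta_k)-\mathbb Ef(\theta_k)\|_p\le C\sqrt\gamma$. In particular, $|\bar S_k|\le C\gamma$.*

*Proof.* Part (a) follows from the chain rule, Hölder's inequality and Lemma B.1. These moment bounds also justify differentiation under the expectation.

For (b), put $v=\sqrt\gamma X\psi(X^\top\theta,y)$. Taylor's formula gives
$$\Delta f=-\langle X^\top\nabla f(\theta),\psi\rangle+\int_0^1(1-t)\,\nabla^2f(\theta-t\sqrt\gamma\,v)[v,v]\,dt.$$
The function $\psi(X^\top\theta,y)$ and its directional derivatives have $L^p$ norms bounded by polynomials in $|\theta|$. So do $v$ and its directional derivatives, since $\sqrt\gamma|X|$ has bounded moments. Each directional derivative of $X^\top\nabla f(\theta)$ has the form $X^\top w$, with $w$ deterministic and polynomially bounded. The product and chain rules now give (b).

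For (c), put $f_i=Q^{k-i}f$. Then

$$f(\theta_k)-\mathbb Ef(\theta_k)=\gamma\sum_{i=1}^kD_i,\qquad D_i=\Delta f_i(\theta_{i-1},\xi_i)-\mathbb E_\xi\Delta f_i(\theta_{i-1},\xi).\tag{11}$$

The $D_i$ are martingale differences with $\|D_i\|_p\le C$. Burkholder's inequality bounds the $L^p$ norm of (11) by $C\gamma\sqrt k\le C\sqrt\gamma$. Linear $f$ gives the bound on $\bar S_k$. ∎

**Lemma B.3.** *Let $\xi'=(X',y')$ satisfy Assumption 2.1, with a bounded number of columns. Let $\bar\vartheta_k\sim\mathcal N(\bar m_k,\bar S_k)$, with $\theta_k,\bar\vartheta_k,\xi'$ independent. For regular $\varphi$,*
$$\big\|\mathbb E[\varphi(X'^\top\theta_k,y')-\varphi(X'^\top\bar\vartheta_k,y')\mid\xi']\big\|_p\le C\sqrt\gamma.$$

*Proof.* Condition on $\xi'$. Put $\nu=1+\sqrt\gamma|X'|$ and $V=\sqrt\gamma X'/\nu$, so that $|V|\le1$. Then
$$X'^\top\theta_k=X'^\top\bar m_k+\nu Y,\qquad Y=\gamma^{-1/2}V^\top(\theta_k-\bar m_k).$$
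Let $\Phi(w)=\varphi(X'^\top\bar m_k+\nu w,y')$. Its second and third derivatives are bounded by $\Xi(1+|w|)^a$, where $\Xi=\Xi(\xi')$ has bounded moments.

Applying (11) to the coordinates of $V^\top\theta$ gives $Y=\sqrt\gamma\sum_iD_i$. Write $\mathbb E[D_iD_i^\top\mid\mathcal F_{i-1}]=W_i(\theta_{i-1})$. The entries of $W_i$ are themselves tame, by Lemma B.2(a,b). Part (c) therefore applies to them. With $\bar W_i=\mathbb EW_i(\theta_{i-1})$, it gives
$$\|W_i(\theta_{i-1})-\bar W_i\|_2\le C\sqrt\gamma.$$

Take independent $Z_i\sim\mathcal N(0,\bar W_i)$, independent of the run, and set $Y^{(i)}=\sqrt\gamma(\sum_{l<i}D_l+\sum_{l>i}Z_l)$. These vectors have bounded moments by Burkholder's inequality. In a Taylor expansion about $Y^{(i)}$, the first-order terms have mean zero. Hence
$$\mathbb E\Phi(Y^{(i)}+\sqrt\gamma D_i)-\mathbb E\Phi(Y^{(i)}+\sqrt\gamma Z_i)=\frac\gamma2\,\mathbb E\langle\nabla^2\Phi(Y^{(i)}),W_i(\theta_{i-1})-\bar W_i\rangle+O(\Xi\gamma^{3/2}).$$
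The right side is $O(\Xi\gamma^{3/2})$. Sum over $i\le k$, and note that $\sqrt\gamma\sum_iZ_i$ is Gaussian with the covariance of $Y$. Taking the $L^p$ norm in $\xi'$ finishes the proof. ∎

### B.2 Proof of Theorem 3.1

Measure the distance between states by $|m-m'|+|S-S'|_*$. By Lemma B.1, the true states $(\bar m_k,\bar S_k)$ lie in a bounded set. We show that they nearly satisfy (3), and that (3) is stable.

*Consistency.* Evaluate $\psi$ at $(X^\top\theta_k,y)$ for a fresh sample. Put $\bar b_k=\mathbb E[X\psi]$ and $C_k=\mathbb E[X\psi\,(\theta_k-\bar m_k)^\top]$. Then $\bar m_{k+1}=\bar m_k-\gamma\bar b_k$, and
$$\bar S_{k+1}=\bar S_k-\gamma(C_k+C_k^\top)+\gamma^2\mathbb E[X\psi\psi^\top X^\top]-\gamma^2\bar b_k\bar b_k^\top.$$
Let $b,H,\Omega$ be evaluated at $(\bar m_k,\bar S_k)$. Lemma B.3 and (9) give
$$|\bar b_k-b|+\gamma\big|\mathbb E[X\psi\psi^\top X^\top]-\Omega\big|_*\le C\sqrt\gamma.$$

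For $|B|\le1$, we have $\operatorname{tr}(B^\top C_k)=\mathbb E\langle X^\top B(\theta_k-\bar m_k),\psi\rangle$. Apply Lemma B.3 with $X'=[X,B^\top X]$ and $y'=(y,X^\top B\bar m_k)$. It allows us to replace $\theta_k$ by $\bar\vartheta_k$ at a cost $C\sqrt\gamma$, uniformly in $B$. Gaussian integration by parts gives
$$\mathbb E[X\psi(X^\top\bar\vartheta_k,y)(\bar\vartheta_k-\bar m_k)^\top]=H\bar S_k.$$
By duality, $|C_k-H\bar S_k|_*\le C\sqrt\gamma$. Finally, $|\bar b_k|$ and $|H\bar S_kH^\top|_*$ are bounded, by (9). Therefore

$$\operatorname{dist}\big((\bar m_{k+1},\bar S_{k+1}),\ \mathcal M(\bar m_k,\bar S_k)\big)\le C\gamma^{3/2}.\tag{12}$$

*Stability.* Let two states in a bounded set be at distance $\delta$, and let $\vartheta,\vartheta'$ be the corresponding Gaussian vectors. The derivative of a Gaussian expectation $\mathbb E\varphi$ is $\mathbb E\nabla\varphi$ with respect to the mean, and $\frac12\mathbb E\nabla^2\varphi$ with respect to the covariance. Also, by (9),
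$$\|X^\top(m-m')\|_p+\|X^\top(S-S')X\|_p\le C\delta.$$
Interpolating between the two states, we obtain for regular $\varphi$

$$\big\|\mathbb E[\varphi(X^\top\vartheta,y)-\varphi(X^\top\vartheta',y)\mid\xi]\big\|_p\le C\delta.\tag{13}$$

Together with (9), this gives $|b-b'|+|H-H'|+\gamma|\Omega-\Omega'|_*\le C\delta$. Since $|H|$ and $|S|_*$ are bounded, $\mathcal M$ is $(1+C\gamma)$-Lipschitz on bounded sets.

*Conclusion.* Let $\delta_k$ be the left side of (5). As long as $\delta_k\le1$, we have $\delta_{k+1}\le(1+C\gamma)\delta_k+C\gamma^{3/2}$. Since $\delta_0=0$, induction proves (5) for small $\gamma$.

Lemma B.3 and (13), applied to the test law, bound the first term in (6). They therefore also bound $|\mathbb E\mathcal E|$. Lemma B.2(c), applied to $f(\theta)=\mathbb E\varphi(X'^\top\theta,y')$, then bounds the second term. ∎

### B.3 Proof of Corollary 3.2

After Lemma B.1, the preceding proofs use only two facts about the update. The update function is regular, and the moments of the flow and its derivatives grow at most polynomially in the initial point. Both hold for $(\theta_k,J_ku)$ as a function of $(\theta_0,u)$, the second by Lemma B.1. Thus (5) and Lemma B.2(c) apply to the pair. They give
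$$\big\||J_\ell u|^2-|m_\ell^u|^2-\operatorname{tr}S_\ell^{uu}\big\|_{p/2}\le C\sqrt\gamma,$$
uniformly in $\theta_0\in\mathcal D$ and $|u|=1$. Use the triangle inequality and take suprema. ∎

### B.4 Proof of Theorem 3.3

Put $\rho=2^{-1/p_0}$. Integrating the derivative along segments shows that the $\ell$-step map contracts distances by the factor $\rho$ in $L^p$, for $1\le p\le p_0$. Hence there is a unique stationary law, and the chain converges to it in the Wasserstein distance of order $p_0$. Start at $\theta_0=0$. Then $\|\theta_{(i+1)\ell}\|_{p_0}\le\rho\|\theta_{i\ell}\|_{p_0}+C$, so $\sup_k\|\theta_k\|_{p_0}\le C$.

Let $w_k$ be a derivative of the flow of order $j\le4$ in unit directions, at any initial point. The chain rule over one block, Lemma B.1, Hölder's inequality and induction on $j$ give
$$\|w_{(i+1)\ell}\|_{p_0/j}\le\rho\|w_{i\ell}\|_{p_0/j}+C\rho^{2i}.$$
Consequently $\|w_k\|_{p_0/j}\le Ce^{-c\gamma k}$ for all $k$.

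The proof of (12) uses test functions of at most quadratic growth, derivatives of the flow of order at most four, and moments of bounded order. Choose $p_0$ to cover these moments. The bound on the $j$-th derivative in Lemma B.2(b) is linear in the bounds on $\nabla f,\dots,\nabla^{j+2}f$. So the bounds on $D_i$ in (11) gain a factor $e^{-c\gamma(k-i)}$, and the instances of Lemma B.2(c) that we use hold uniformly in $k$. The $i$-th replacement error in Lemma B.3 then gains the same factor. Since $\gamma\sum_ie^{-c\gamma(k-i)}\le C$, inequality (12) holds for all $k$. Let $k\to\infty$ in (12), divide by $\gamma$, and use $|HSH|_*\le C$. ∎

## C Proofs of §4

Translate so that $\theta^*=0$. Constants $c,C$ depend only on $\psi$ and the constants in Assumption 4.1, and not on $\sigma$. A subscript $T$ allows further dependence on $T,r,R$. The dimension is taken large after all other parameters are fixed.

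For $B\succeq0$ with $B\ne0$,

$$\mathbb P(x^\top Bx\le t\operatorname{tr}B)\le6K\sqrt t.\tag{14}$$

Indeed, on this event the unit eigenvectors $u$ with $(x^\top u)^2\le2t$ carry at least half of $\operatorname{tr}B$. Each satisfies that inequality with probability at most $2K\sqrt{2t}$, so Markov's inequality gives (14). With the moment bounds, it follows that

$$cI\preceq\mathbb E[xx^\top]\preceq CI,\qquad c\operatorname{tr}(B)I\preceq\mathbb E[(x^\top Bx)xx^\top]\preceq C\operatorname{tr}(B)I.\tag{15}$$

### C.1 An expanding metric

Nonlinearity enters through the following strict form of the Gaussian Poincaré inequality. For $Z\sim\mathcal N(0,1)$ and $q>0$, define
$$\Lambda(t,q)=q\,\mathbb E\psi'(t+\sqrt qZ)^2-\mathbb E\psi(t+\sqrt qZ)^2,\qquad\omega(q)=\frac{\sqrt q}{14}\min_a\int(\psi'(v)-a)^2e^{-v^2/q}\,dv.$$
Since $\psi'$ is not constant, $\omega$ is positive, increasing and unbounded.

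**Lemma C.1.** $\Lambda(t,q)\ge\omega(q)\mathbf 1\{t^2\le q\}-L^2t^2$.

*Proof.* Let $f_j$ be the coefficients of $f(Z)=\psi(t+\sqrt qZ)$ in the orthonormal Hermite basis. Then
$$\mathbb Ef'^2-\operatorname{Var}f=\sum_{j\ge2}(j-1)f_j^2\ge\tfrac12\operatorname{Var}f'=\tfrac q2\operatorname{Var}\psi'(t+\sqrt qZ).$$
If $t^2\le q$, the density of $t+\sqrt qZ$ at $v$ is at least $e^{-1-v^2/q}/\sqrt{2\pi q}$, so the last expression is at least $\omega(q)$. Since $\psi$ is odd and $L$-Lipschitz, $|\mathbb Ef|\le L|t|$. ∎

Let $N=\lceil T/\gamma\rceil$. Call $\theta_0$ *good* if $|\theta_0|\le R$ and
$$r^2/2\le\mathbb E|\theta_k|^2\le2R^2\quad\text{for all }k\le N.$$
For a fresh sample, put $h_k=\psi'(x^\top\theta_k-\varepsilon)$ and $A_k=I-\gamma h_kxx^\top$. Define deterministic matrices, backward in time, by

$$P_N=I,\qquad P_k=\mathbb E[A_kP_{k+1}A_k].\tag{16}$$

Since $|\mathbb EA_k^2-I|\le C\gamma$, we have $c_TI\preceq P_k\preceq C_TI$.

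**Proposition C.2.** *There is a function $\sigma_0$ as in Theorem 4.2 such that, for a suitable $T=T(r,R)$, all large $d$ and all $\sigma\le\sigma_0(r)$, every good $\theta_0$ has $P_0\succeq e^2I$.*

*Proof.* Put $p_k=\gamma\operatorname{tr}P_k$ and $\bar H_k=\mathbb E[h_kxx^\top]$. By (15), $cI\preceq\bar H_k\preceq CI$. Expanding (16) gives

$$P_k=(I-\gamma\bar H_k)P_{k+1}(I-\gamma\bar H_k)+\gamma B_k,\qquad c\,p_{k+1}I\preceq B_k\preceq Cp_{k+1}I.\tag{17}$$

Here $B_k=\gamma\,\mathbb E[h_k^2(x^\top P_{k+1}x)xx^\top]-\gamma\bar H_kP_{k+1}\bar H_k$. Its bounds follow from (15), because the second term is $O_T(\gamma)$ and $p_{k+1}\ge c_T$.

*Step 1: the mean decays.* Put $t=x^\top\bar m_k-\varepsilon$ and $q=x^\top\bar S_kx$. The function $v\mapsto\mathbb E_Z\psi(v+\sqrt qZ)$ is odd, with slope in $[\mu,L]$. Lemma B.3 therefore gives
$$\langle\bar m_k,\bar b_k\rangle\ge\mathbb E\big[\mu(x^\top\bar m_k)^2-L|\varepsilon||x^\top\bar m_k|\big]-O_T(\sqrt\gamma)\ge c|\bar m_k|^2-C\sigma^2-O_T(\sqrt\gamma).$$
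Since $\bar m_{k+1}=\bar m_k-\gamma\bar b_k$, it follows that
$$|\bar m_k|^2+\sigma^2\le e^{-c\gamma k}R^2+C_1\sigma^2+O_T(\sqrt\gamma).$$

Set $c_1=(24K)^{-2}$ and $q_0=c_1r^2/4$. For a small constant $c_2\le1/4$, fixed in Step 2, define
$$\delta=c_2\min\{r^2,\omega(q_0)\},\qquad\sigma_0(r)^2=\delta/(3C_1).$$
Choose $T_0\ge1$ with $e^{-cT_0}R^2\le\delta/3$. Let $k_0=\lceil T_0/\gamma\rceil$ and take $T>T_0+1$. For $k_0\le k\le N$ we then have $|\bar m_k|^2+\sigma^2\le\delta$, and hence $\operatorname{tr}\bar S_k\ge r^2/4$.

*Step 2: a monotone pairing.* Let $a_k=\operatorname{tr}(P_k\bar S_k)$ and abbreviate $P=P_{k+1}$. By (16),
$$a_k=\operatorname{tr}(P\bar S_k)-2\gamma\operatorname{tr}(P\bar H_k\bar S_k)+\gamma^2\mathbb E[(x^\top Px)\,q\,h_k^2].$$
By (12), with $H=H(\bar m_k,\bar S_k)$,
$$a_{k+1}=\operatorname{tr}(P\bar S_k)-2\gamma\operatorname{tr}(PH\bar S_k)+\gamma^2\mathbb E[(x^\top Px)\,\psi(t+\sqrt qZ)^2]+O_T(\gamma^{3/2}).$$
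Lemma B.3 and (9) give $|\bar H_k-H|=O_T(\sqrt\gamma)$. They also allow us to replace $h_k^2$ by $\psi'(t+\sqrt qZ)^2$. Subtracting,

$$a_k-a_{k+1}=\gamma^2\,\mathbb E[(x^\top Px)\Lambda(t,q)]+O_T(\gamma^{3/2}).\tag{18}$$

Let $k_0\le k<N$. By (14), each of the events $\{x^\top Px<c_1\operatorname{tr}P\}$ and $\{q<q_0\}$ has probability at most $1/4$. So does $\{t^2>q_0\}$ when $c_2$ is small, since $\mathbb Et^2\le C\delta$. Moreover, $\mathbb E[(x^\top Px)t^2]\le C\delta\operatorname{tr}P$. By Lemma C.1, the expectation in (18) is at least $(c_1\omega(q_0)/4-C\delta)\operatorname{tr}P$. For small $c_2$ and large $d$, we obtain

$$a_k-a_{k+1}\ge\kappa\gamma p_{k+1},\qquad\kappa=c_1\omega(q_0)/10.\tag{19}$$

*Step 3: growth in every direction.* For $k_0\le k\le N$, (19) gives $2R^2|P_k|\ge a_k\ge a_N\ge r^2/4$. On the other hand, (17) gives
$$|P_k|\le(1-c\gamma)|P_{k+1}|+C\gamma p_{k+1}.$$
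Summing over $k_0\le k<N$, and then using (19),
$$c\,(T-T_0-1)\frac{r^2}{R^2}\le1+C\gamma\sum_{k=k_0}^{N-1}p_{k+1}\le1+\frac{Ca_{k_0}}\kappa.$$
Lemma B.2(c), used only up to time $k_0$, gives $a_{k_0}\le|\bar S_{k_0}|\operatorname{tr}P_{k_0}\le C'p_{k_0}$, with $C'$ independent of $T$. Thus $p_{k_0}$ can be made as large as we wish by the choice of $T$.

Finally, (17) implies
$$p_k\ge(1-C\gamma)p_{k+1},\qquad\lambda_{\min}(P_k)\ge(1-C\gamma)\lambda_{\min}(P_{k+1})+c\gamma p_{k+1}.$$
Iterating from $k_0$ down to $0$ gives $\lambda_{\min}(P_0)\ge c\,e^{-CT_0}p_{k_0}$. This is at least $e^2$ for large $T$. ∎

### C.2 Growth of volumes

The matrices $P_k$ ignore the dependence between successive Jacobians. We now show that this has little effect on volumes of dimension $\tau d$, for small $\tau$. For $U\in\mathbb R^{d\times j}$ of full rank and $P\succ0$, put $v_P(U)=\log\det(U^\top PU)$. We use the elementary inequality

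$$0\le w-\log(1+w)\le4w^2\Big(1+\log^+\frac1{1+w}\Big),\qquad w>-1.\tag{20}$$

**Lemma C.3.** *Let $j\le d/2$ and $A=I-\gamma hxx^\top$, where $h$ is any random variable with $|h|\le L$. Put $\Pi=U(U^\top PU)^{-1}U^\top$. Then $AU$ has full rank almost surely, and*
$$\|v_P(AU)-v_P(U)\|_2\le C_P\gamma j,$$
$$\mathbb Ev_P(AU)-v_P(U)\ge\operatorname{tr}\big(\Pi(\mathbb E[APA]-P)\big)-C_P(\gamma j)^2.$$
*The constant $C_P$ depends on $P$ only through its condition number.*

*Proof.* Normalize so that $|P|=1$ and $U^\top PU=I$. With $a=U^\top x$ and $a'=U^\top Px$, we have $U^\top APAU=I+M$, where
$$M=-\gamma h(aa'^\top+a'a^\top)+\gamma^2h^2(x^\top Px)aa^\top.$$
This matrix has rank at most two, and $\|M\|_p\le C_P\gamma j$ by (9).

Let $x_\perp$ be the component of $x$ orthogonal to the range of $U$. For $w$ in that range,
$$|Aw|\ge\operatorname{dist}(w,\mathbb Rx)\ge|w|\,|x_\perp|/|x|.$$
Hence $\lambda_{\min}(I+M)\ge c_P|x_\perp|^2/|x|^2$. By (14), applied to a projection of rank at least $d/2$, the variable $\log(|x|/|x_\perp|)$ has bounded moments. Applying (20) to the eigenvalues of $M$ gives
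$$\|\log\det(I+M)-\operatorname{tr}M\|_2\le C_P(\gamma j)^2.$$
Both claims follow. ∎

**Proposition C.4.** *In the setting of Proposition C.2, there is $\tau\in(0,1/4)$ such that, for large $d$, $j=\lceil\tau d\rceil$, every good $\theta_0$ and every full-rank $U\in\mathbb R^{d\times j}$,*
$$\mathbb E\,v_I(J_NU)-v_I(U)\ge j.$$

*Proof.* Put $U_k=J_kU$, and let $\Pi_k$ be formed from $U_k$ and $P_{k+1}$ as in Lemma C.3. Concavity of $\log\det$ gives
$$v_{P_k}(U_k)-v_{P_{k+1}}(U_k)\le\operatorname{tr}(\Pi_k(P_k-P_{k+1})).$$
Combine this with Lemma C.3 and $|\Pi_k|_F\le C_T\sqrt d$. We obtain

$$\mathbb E[v_{P_{k+1}}(U_{k+1})-v_{P_k}(U_k)]\ge-C_T\sqrt d\;\mathbb E\big|\mathbb E_\xi[A_kP_{k+1}A_k]-P_k\big|_F-C_T(\gamma j)^2.\tag{21}$$

The matrix in (21) equals $-\gamma(M_1P_{k+1}+P_{k+1}M_1)+\gamma M_2$, where
$$M_i=\mathbb E_\xi\big[(h_k^i-\mathbb E[h_k^i\mid\xi])\,w_i(x)\,xx^\top\big],\qquad w_1=1,\quad w_2=\gamma x^\top P_{k+1}x.$$
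With two independent fresh samples $\xi,\xi'$,
$$\mathbb E|M_i|_F^2=\mathbb E\big[\operatorname{Cov}\big(h_k^i(\xi),h_k^i(\xi')\mid\xi,\xi'\big)\,w_i(x)w_i(x')\,(x^\top x')^2\big].$$

By Lemma B.3 with $X'=[x,x']$, this covariance differs from its Gaussian counterpart by $O_T(\sqrt\gamma)$ in $L^2$. The Gaussian counterpart is at most $C|x^\top\bar S_kx'|$ in absolute value, because $(\psi')^i$ is Lipschitz. Furthermore,
$$\|x^\top\bar S_kx'\|_2\le C|\bar S_k|_F\le C(|\bar S_k|\operatorname{tr}\bar S_k)^{1/2}\le C_T\sqrt\gamma.$$
The remaining factor $w_i(x)w_i(x')(x^\top x')^2$ has $L^2$ norm $O_T(d)$. Hence $\mathbb E|M_i|_F^2\le C_T\sqrt d$.

Sum (21) over $k<N$, and use $P_N=I$ and $P_0\succeq e^2I$. This gives
$$\mathbb Ev_I(U_N)-v_I(U)\ge2j-C_T(d^{3/4}+\tau j).$$
Choose $\tau$ small and then $d$ large. ∎

### C.3 Proof of Theorem 4.2

Fix $T,N,j$ as above, and let $I_k=\mathbf 1\{|\theta_k|\notin[r,R]\}$.

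Suppose that $|\theta_0|\le R$ and $\theta_0$ is not good. The sequence $\mathbb E|\theta_k|^2$ changes by $O_T(\gamma)$ per step. It therefore lies outside $[3r^2/4,3R^2/2]$ for at least $2\beta N$ indices $k<N$, where $\beta=\beta(T,r,R)>0$. At each such index, $\mathbb EI_k\ge1/2$ by Lemma B.2(c). The Markov property now gives, for every $k$,

$$\mathbf 1\{\theta_k\text{ is not good}\}\le I_k+\frac1{\beta N}\,\mathbb E\Big[\sum_{i<N}I_{k+i}\,\Big|\,\mathcal F_k\Big].\tag{22}$$

Let $U$ have $j$ orthonormal columns, and put $Y_k=v_I(J_kU)$. By Lemma C.3, the increments of $Y_k$ have conditional $L^2$ norm at most $C\gamma j$, from any state. With Proposition C.4, this gives

$$\mathbb E[Y_{k+N}-Y_k\mid\mathcal F_k]\ge j\big(1-C_T\mathbf 1\{\theta_k\text{ is not good}\}\big).\tag{23}$$

If variables $Z_k$ are $\mathcal F_{k+N}$-measurable and bounded in $L^2$, then $n^{-1}\sum_{k<n}(Z_k-\mathbb E[Z_k\mid\mathcal F_k])\to0$ almost surely. This is the martingale strong law, applied on each residue class modulo $N$.

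Apply this fact to (22). On the event $\{\mathrm{out}(r,R)\le\epsilon\}$, the times at which $\theta_k$ is not good have upper density at most $\epsilon(1+1/\beta)$. Choose $\epsilon$ so that this is at most $1/(2C_T)$, and apply the same fact to (23). By Borel–Cantelli, $\sum_{k<n}(Y_{k+N}-Y_k)=NY_n+o(n)$ almost surely. Hence, almost surely on this event,
$$\liminf_n Y_n/n\ge j/(2N).$$

By (10), $\mathbb E|J_n|_F^2\le d(1+C\gamma)^n$. So $\limsup_nn^{-1}\log\mathrm{sv}_1(J_n)\le C\gamma$ almost surely. For $i\le j$,
$$Y_n/2\le(i-1)\log\mathrm{sv}_1(J_n)+(j-i+1)\log\mathrm{sv}_i(J_n).$$
It follows that $\chi_i\ge1/(8N)$ whenever $i\le j$ and $i-1\le j/(8C\gamma N)$. Since $\gamma N\le T+1$ and $j\ge\tau d$, the theorem follows. ∎

### C.4 Proof of Theorem 4.4

Constants may now also depend on $\alpha$. Let $\Sigma=\mathbb E[xx^\top]$.

*A quadratic form adapted to $\gamma_*$.* Replacing $B$ by $(B^2)^{1/2}$ in (8) preserves the numerator and does not decrease the denominator. So there is a minimizer $P\succeq0$ with $|P|=1$. It satisfies

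$$\Sigma P+P\Sigma=\gamma_*\,\mathbb E[(x^\top Px)xx^\top].\tag{24}$$

The solution of $\Sigma P+P\Sigma=B$ is $\int_0^\infty e^{-t\Sigma}Be^{-t\Sigma}dt$. By (15), every eigenvalue of $P$ is therefore comparable to $\gamma_*\operatorname{tr}P$. Hence $P\succeq cI$ and $\gamma_*\asymp1/d$.

*Drift.* Let $\sigma\le1$. Put $V(\theta)=\theta^\top P\theta+\sigma^2$ and $z=x^\top\theta-\varepsilon$. When $V(\theta)>0$, write $V(F_\xi(\theta))=V(\theta)(1+\zeta)$, so that
$$V(\theta)\,\zeta=-2\gamma\psi(z)\,x^\top P\theta+\gamma^2\psi(z)^2\,x^\top Px.$$
Then $\|\zeta\|_p\le C\gamma$. As in Lemma C.3, $1+\zeta\ge c|x_\perp|^2/|x|^2$, where $x_\perp$ is the component of $x$ orthogonal to $\theta$. By (20), the increment of $\log V$ has mean $\mathbb E\zeta+O(\gamma^2)$ and second moment $O(\gamma^2)$.

If $\psi(z)$ is replaced by $\beta z$, then (24) and the conditions on the noise turn $V\,\mathbb E\zeta$ into

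$$\gamma\beta(\gamma\beta-\gamma_*)\,\mathbb E[(x^\top Px)(x^\top\theta)^2]+\gamma^2\beta^2\sigma^2\,\mathbb E[x^\top Px].\tag{25}$$

The replacement costs at most $C\gamma\sqrt V\,\|\psi(z)-\beta z\|_4$. Uniformly in $d$, this is $o(\gamma V)$ as $V\to0$ when $\beta=\beta_0$, and as $V\to\infty$ when $\beta=\beta_\infty$. By (15), the first expectation in (25) is comparable to $d|\theta|^2$ and the second to $d$. Thus there are constants $v_0<1<v_1$ such that, for large $d$, the drift of $\log V$ is:

- at most $-c\gamma$ on $\{V\le v_0\}$, in case 1;
- at least $c\gamma$ on $\{V\le v_0\}$ and at most $-c\gamma$ on $\{V\ge v_1\}$, in case 2;
- at least $c\gamma$ on $\{V\ge v_1\}$, in case 3.

Take $r^2=v_0/(2e)$ and $\sigma_1=\min\{r,\sigma_0(r)\}$. Then $|\theta|\le r$ implies $V\le v_0/e$. Choose $R$ so that $|\theta|\ge R$ implies $V\ge ev_1$.

*Case 2.* Let $f\ge0$ be a convex $C^2$ function with $f''\le2$. Take it to vanish on $[\log v_0,\log v_1]$ and to satisfy $|f'|=1$ at distance at least one from that interval. Taylor's formula gives
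$$\mathbb E[f(\log V(\theta_{k+1}))-f(\log V(\theta_k))\mid\mathcal F_k]\le-c\gamma I_k+C\gamma^2.$$
Since $f\ge0$, the martingale strong law yields $\mathrm{out}(r,R)\le C\gamma$ almost surely. For large $d$ this is at most $\epsilon$, and Theorem 4.2 applies.

*Cases 1 and 3.* Let $M_n$ be the martingale part of $\log V(\theta_n)$. The Hájek–Rényi inequality gives
$$\mathbb P\big(|M_n|\ge1+c\gamma n/2\text{ for some }n\big)\le\sum_{n\ge1}\frac{C\gamma^2}{(1+c\gamma n/2)^2}\le C\gamma.$$
On the complementary event, induction on $n$ gives $\log V(\theta_n)\le\log v_0-c\gamma n/2$ in case 1, and $\log V(\theta_n)\ge\log v_1+c\gamma n/2$ in case 3. ∎
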